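\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\bc}{{\bf c}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bS}{{\bf S}}
\newcommand{\hu}{\hat{\bf u}}
\newcommand{\EB}{{\mathbb E}}
\newcommand{\RB}{{\mathbb R}}
\newcommand{\FM}{{\mathcal F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Lock-Free AsySVRG under Sample-Dependent Delays:\\
A Tight $\tau\sqrt{\log}$ Law for the Last Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
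AsySVRG is an asynchronous version of stochastic variance reduced gradient~(SVRG) for multicore systems. Its known fast rates rest on two idealizations: each epoch returns an averaged or randomly selected iterate, and the vector that a thread reads is independent of the instance that it has sampled. In this paper, we remove both and determine the price. Let $L$ be the smoothness constant, $\tau$ the delay bound, $M$ the epoch length, and $H=1+\ln\frac{M}{\tau+1}$. We prove that lock-free AsySVRG with the last iterate converges linearly against every adaptive scheduler if the step size is at most $c/(L\max\{H,\tau\sqrt H\})$. We also prove that a step size above $C/(L\tau\sqrt H)$ makes it diverge on some quadratic problems, even if reads and updates are locked. Hence, for $\tau\ge\sqrt H$, the stability threshold has order $1/(L\tau\sqrt H)$ instead of the familiar $1/(L\tau)$. The factor $\sqrt H$ on the delay disappears if either idealization is restored. It also disappears if the step size decreases linearly inside each epoch.
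\end{abstract}

\section{Introduction}
Given $n$ training instances, many learning tasks take the form
\begin{align}\label{problem}
\min_{\bw\in\RB^d}~f(\bw)=\frac1n\sum_{i=1}^n f_i(\bw),
\end{align}
where $f_i$ is, for example, a regularized logistic or squared loss. Suppose that each $f_i$ is convex and $L$-smooth and that $f$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. Then stochastic variance reduced gradient~(SVRG)~\cite{jz} reaches relative accuracy $\epsilon$ with $O((n+\kappa)\ln\frac1\epsilon)$ gradient evaluations.

On a multicore machine, several threads can update one shared vector at once, as in Hogwild!~\cite{hogwild}. Zhao and Li~\cite{zl15} parallelized SVRG in this way and named the method AsySVRG. For a small step size, a long epoch and delays at most $\tau$, they proved linear convergence under consistent and inconsistent reading, in both cases with locked updates. Related methods appear in~\cite{reddi15,mania}. On dense data, the lock-free analysis of Leblond et al.~\cite{leblond} allows a step size of order $1/(L(1+\tau))$ and gives the cost $O((n+(1+\tau)\kappa)\ln\frac1\epsilon)$. Zhou et al.~\cite{zhou} added acceleration in the same model.

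These guarantees rest on two idealizations. The first is that the next snapshot is an averaged or randomly selected iterate. The natural implementation keeps the vector left in the shared memory. This is Option~1 of~\cite{zl15}, and the theorems there do not cover it. The published linear rates that we know for this option need $O((n+\kappa^2)\ln\frac1\epsilon)$ evaluations even with one thread~\cite{zl16,tan,hu}, and the alternative analysis in~\cite{reddi16} uses a step size that is polynomially small in $n$.

The second idealization is that the vector read by a thread is independent of its instance. However, a thread that samples first and reads afterwards runs at a speed that depends on the instance. Mania et al.~\cite{mania} handle this dependence for Hogwild! with bounded gradients. For asynchronous variance reduction, it is described as unresolved in~\cite[footnote~9]{leblond} and~\cite[Section~4]{zhou}. Adaptive schedulers and data-dependent delays have also been studied for methods without SVRG snapshots~\cite{alistarh,dahan}.

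In this paper, we analyze AsySVRG without either idealization. With $H=1+\ln\frac{M}{\tau+1}$ for epoch length $M$, our results are the following:
\begin{itemize}
\item Lock-free AsySVRG with Option~1 converges linearly, for every epoch length and every adaptive scheduler, with a constant step size of order $1/(L\max\{H,\tau\sqrt H\})$ (Theorem~\ref{thm:adaptive}).
\item The delay term $\tau\sqrt H$ is necessary, even for quadratic problems under consistent reading (Theorem~\ref{thm:lower}). Hence, the step size $1/(L\tau)$ of earlier analyses cannot be carried over.
\item The delay term is only $\tau$ if the step size is tapered, if the iterates are averaged, or if the schedule is independent of the samples (Theorems~\ref{thm:adaptive} and~\ref{thm:oblivious}). In particular, tapering gives the dense cost of~\cite{leblond} without either idealization.
\end{itemize}

Several of our tools are known. Virtual iterates come from~\cite{mania,leblond}, and the separate treatment of delayed noise and delayed gradients follows~\cite{sk}. The comparison of tail averages is due to Shamir and Zhang~\cite{sz}; see~\cite{attia,garrigos,schliserman} for the last iterate of serial smooth SGD. Linear decay as a way to remove logarithms appears in~\cite{zg,defazio}. Accumulating error over many time scales is the idea behind the nonsmooth lower bounds in~\cite{harvey}. The new ingredients are a proxy iterate that the scheduler cannot correlate with the current sample, and a schedule that turns variance-reduced noise into a bias on one time scale after another.

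\section{Preliminary}
Let $\bw_*$ minimize $f$, let $\Delta(\bx)=f(\bx)-f(\bw_*)$, and let $\|\cdot\|$ be the Euclidean norm. The assumptions on the objective are those of~\cite{zl15}.

\begin{assumption}\label{as:smooth}
Every $f_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:strong}
The average $f$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}

Let $L_f\le L$ be a Lipschitz constant of $\nabla f$. Smoothness and $\|\nabla f(\by)\|^2\le2L_f\Delta(\by)$ give
\begin{align}\label{eq:move}
\Delta(\bx)\le2\Delta(\by)+L_f\|\bx-\by\|^2\qquad\text{for all }\bx,\by.
\end{align}
For a snapshot $\bw$, define
\[
h_i(\bx)=f_i(\bx)-(\nabla f_i(\bw)-\nabla f(\bw))^T\bx .
\]
The functions $h_i$ are convex and $L$-smooth, and their average is $f$. We use the following bound from the proof of Theorem~1 in~\cite{jz}.

\begin{lemma}[Johnson and Zhang]\label{lem:jz}
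For all $\bx$, $\ \frac1n\sum_{i=1}^n\|\nabla h_i(\bx)\|^2\le4L(\Delta(\bx)+\Delta(\bw))$.
\end{lemma}

\section{Algorithm}
Algorithm~\ref{alg} is AsySVRG without locks. Here $M$ counts the iterations of all threads in one epoch. As in~\cite{leblond,zhou}, reading one coordinate and adding to one coordinate are atomic operations.

\begin{algorithm}[htb]
\caption{Lock-free AsySVRG}\label{alg}
\begin{algorithmic}
\STATE Input: $\bw_0$, epoch length $M$, step sizes $\eta_0,\ldots,\eta_{M-1}$;
\FOR{$t=0,1,\ldots$}
\STATE Evaluate $\nabla f(\bw_t)$ in parallel and set the shared vector $\bu$ to $\bw_t$;
\WHILE{a number in $\{0,\ldots,M-1\}$ is unused, every thread}
\STATE Take the smallest unused number $k$ and draw $i_k$ uniformly from $\{1,\ldots,n\}$;
\STATE Read $\bu$ one coordinate at a time, obtaining $\hu_k$;
\STATE $\bv_k=\nabla f_{i_k}(\hu_k)-\nabla f_{i_k}(\bw_t)+\nabla f(\bw_t)$;
\STATE Add $-\eta_k\bv_k$ to $\bu$ one coordinate at a time;
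\ENDWHILE
\STATE Wait until all $M$ iterations have finished;
\STATE \textbf{Option 1}: $\bw_{t+1}=\bu$; \qquad \textbf{Option 2}: $\bw_{t+1}=\frac1M\sum_{k}\hu_k$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{scheduler} decides which thread performs the next operation. It may use random coins and everything that has happened, including all instances drawn so far. It cannot foresee later draws. Formally, let $\FM_k$ be the history just before the number $k$ is taken. Then $i_k$ is uniform and independent of $\FM_k$, but $\hu_k$ may depend on $i_k$. Locks only restrict the scheduler, so both reading schemes of~\cite{zl15} are included. We need no assumption on the speeds of reading and updating. We only use the standard lock-free form of the delay bound.

\begin{assumption}\label{as:delay}
There is an integer $0\le\tau<M$ such that iteration $j$ finishes before iteration $k$ starts whenever $k>j+\tau$.
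\end{assumption}

We consider two rules for the step size:
\[
\text{constant: }\ \eta_k=\eta,\qquad\qquad
\text{tapered: }\ \eta_k=\eta\,\frac{\max\{M-k,\tau+1\}}{M}.
\]
For both rules, $R=\sum_k\eta_k$ satisfies $\eta M/2\le R\le\eta M$.

\section{Convergence Analysis}
We treat three settings together. Each has a tail length $b$ and a constant $H\ge1$:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
setting & output & step size & $b$ & $H$\\ \hline
(a) & Option 1 & constant & $\tau+1$ & $1+\ln(M/b)$\\ \hline
(b) & Option 1 & tapered & $\tau+1$ & $1$\\ \hline
(c) & Option 2 & constant & $M$ & $1$\\ \hline
\end{tabular}
\end{center}

Fix an epoch, condition on the history before it, and write $\bw=\bw_t$. There are finitely many samples and interleavings, so all expectations below are finite. Terms with an index outside $\{0,\ldots,M-1\}$ are omitted from sums.

We have $\bv_k=\nabla h_{i_k}(\hu_k)$. Define the virtual iterates $\bx_k=\bw-\sum_{j<k}\eta_j\bv_j$. Then $\bx_M$ is the final shared vector. By Assumption~\ref{as:delay}, $\bx_{k-\tau}$ is $\FM_k$-measurable, and
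\begin{align}\label{eq:read}
\|\hu_k-\bx_k\|\le\sum_{0<|j-k|\le\tau}\eta_j\|\bv_j\|.
\end{align}

Put
\[
k_*=M-b,\qquad r_k=\max\{M-k,b\},\qquad \gamma_k=\frac{\eta_k}{\eta r_k},\qquad R_j=\sum_{k\ge j}\eta_k .
\]
In all three settings, $\sum_k\gamma_k\le H$, and both $r_k$ and $\eta_k$ are constant for $k\ge k_*$. Moreover, $r_j\le2r_k$ and $\eta_j\le2\eta_k$ whenever $|j-k|\le\tau$.

For a sequence $\bz=(\bz_k)$ of random vectors or scalars, define the norm
\[
[\bz]=\Big(\sum_k\frac{\EB\|\bz_k\|^2}{r_k}\Big)^{1/2}.
\]
Shifting a sequence by at most $\tau$ places increases this norm by a factor of at most $\sqrt2$. Hence, for any set $O\subseteq\{-\tau,\ldots,\tau\}$,
\begin{align}\label{eq:window}
\|\bz'_k\|\le\sum_{o\in O}\|\bz_{k+o}\|\ \text{ for all }k
\quad\Longrightarrow\quad[\bz']\le\sqrt2\,|O|\,[\bz].
\end{align}
Finally, let
\[
V^2=\sum_k\gamma_k\EB\|\bv_k\|^2,\qquad
Q=\frac{\|\bw-\bw_*\|^2-\EB\|\bx_M-\bw_*\|^2}{2R}.
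\]
Since $\eta_k\le\eta$, we have $[(\eta_k\bv_k)]\le\eta V$.

We measure progress at $\FM_k$-measurable points $\by_k$, which will be chosen in each subsection. Given such points, define
\begin{gather*}
\bc_k=\bx_k-\by_k,\qquad \bd_k=\hu_k-\by_k,\qquad a_k=\EB\Delta(\by_k),\\
A_j=\frac1{R_j}\sum_{k\ge j}\eta_ka_k,\qquad A=\max_{0\le j\le k_*}A_j,\qquad B=A+\Delta(\bw).
\end{gather*}

\begin{lemma}\label{lem:tail}
(i) If $\omega_k/\eta_k$ is nonnegative, nondecreasing, and constant for $k\ge k_*$, then $\sum_k\omega_ka_k\le A\sum_k\omega_k$. In particular, $\sum_k\gamma_ka_k\le HA$.

(ii) We have
\begin{align}\label{eq:tail}
A\le Q+2\eta V^2+2L[\bd]^2+4\sum_k\frac{\EB(\|\bv_k\|\,\|\bc_k\|)}{r_k}+8\sum_k\frac{\EB\|\bc_k\|^2}{\eta_kr_k^2}.
\end{align}
If every $\hu_k$ is $\FM_k$-measurable, then $L$ can be replaced by $L_f$ in~(\ref{eq:tail}).
\end{lemma}
\begin{proof}
(i) Write $\omega_k/\eta_k=\sum_{j\le\min\{k,k_*\}}\delta_j$ with $\delta_j\ge0$. Then
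\[
\sum_k\omega_ka_k=\sum_{j\le k_*}\delta_jR_jA_j\le A\sum_{j\le k_*}\delta_jR_j=A\sum_k\omega_k.
\]

(ii) Let $\bz$ be $\FM_k$-measurable. Convexity and smoothness of $h_{i_k}$ at $\hu_k$ give
\[
h_{i_k}(\by_k)-h_{i_k}(\bz)\le\bv_k^T(\by_k-\bz)+\frac L2\|\bd_k\|^2.
\]
Both $\by_k$ and $\bz$ are $\FM_k$-measurable, so
\begin{align}\label{eq:three}
\EB(f(\by_k)-f(\bz))\le\EB\,\bv_k^T(\by_k-\bz)+\frac L2\EB\|\bd_k\|^2.
\end{align}
This step does not need $\bv_k$ to be unbiased. If $\hu_k$ is $\FM_k$-measurable, then $\EB(\bv_k|\FM_k)=\nabla f(\hu_k)$, and the same argument applied to $f$ gives~(\ref{eq:three}) with $L_f$.

Let $e_k=\EB\big(\frac{\eta_k}2\|\bv_k\|^2+\frac L2\|\bd_k\|^2+\|\bv_k\|\|\bc_k\|\big)$. Expanding $\|\bx_{k+1}-\bz\|^2$ and using~(\ref{eq:three}), we get
\[
\eta_k\EB(f(\by_k)-f(\bz))\le\tfrac12\EB\|\bx_k-\bz\|^2-\tfrac12\EB\|\bx_{k+1}-\bz\|^2+\eta_ke_k.
\]
Sum this over all $k$ with $\bz=\bw_*$, and over $k\ge j$ with $\bz=\by_j$. The results are
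\[
A_0\le Q+\frac1{R_0}\sum_k\eta_ke_k,\qquad
R_j(A_j-a_j)\le\tfrac12\EB\|\bc_j\|^2+\sum_{k\ge j}\eta_ke_k.
\]
The identity $R_jA_j=\eta_ja_j+R_{j+1}A_{j+1}$ can be rewritten as
\[
A_{j+1}-A_j=\Big(\frac1{R_{j+1}}-\frac1{R_j}\Big)R_j(A_j-a_j).
\]
For $l\le k_*$, summing over $j<l$ therefore gives
\[
A_l\le Q+\sum_k\frac{\eta_ke_k}{R_{\min\{k+1,l\}}}+\sum_{j<l}\frac{\eta_j\EB\|\bc_j\|^2}{2R_jR_{j+1}}.
\]
If $k\ge k_*$, then $R_{k_*}=\eta_kr_k$. If $k<k_*$, then $r_k=M-k\ge2$, and both step size rules satisfy $R_{k+1}\ge\eta_k(r_k-1)/2\ge\eta_kr_k/4$. Hence $R_{\min\{k+1,l\}}\ge\eta_kr_k/4$ for all $k$, and $R_jR_{j+1}\ge\eta_j^2r_j^2/16$ for $j<l$. This proves~(\ref{eq:tail}).
\end{proof}

\subsection{Sample-Dependent Reading}
Under a general scheduler, even $\bx_k$ may depend on $i_k$, because iterations with smaller numbers may still be reading when $i_k$ is drawn. We therefore replay the last $\tau$ iterations at proxy points. Define recursively
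\begin{align}\label{eq:proxy}
\by_k=\bx_{k-\tau}-\sum_{j=k-\tau}^{k-1}\eta_j\bg_j,\qquad \bg_j=\nabla h_{i_j}(\by_j).
\end{align}
By induction, $\by_k$ is $\FM_k$-measurable. The next lemma shows that it is much closer to $\bx_k$ than to $\hu_k$.

\begin{lemma}\label{lem:proxy}
If $\eta\le1/(100L\max\{H,\tau\sqrt H\})$, then the points~(\ref{eq:proxy}) satisfy
\[
V^2\le4.25\,LHB,\qquad L[\bd]^2\le0.004B,\qquad[\bc]\le[\bd]/50,\qquad A\le Q+B/8.
\]
\end{lemma}
\begin{proof}
Let $\theta=\eta L\tau$. Then $\theta\le0.01$, $\theta^2H\le10^{-4}$ and $\eta LH\le0.01$. Let $G^2=\sum_k\gamma_k\EB\|\bg_k\|^2$. Lemma~\ref{lem:jz} and Lemma~\ref{lem:tail}(i) give $G^2\le4LHB$. Since $\|\bv_k-\bg_k\|\le L\|\bd_k\|$ and $\gamma_k\le1/r_k$, we have $V\le G+L[\bd]$.

Put $D_k=\sum_{j=k-\tau}^{k-1}\|\bd_j\|$. From $\bc_k=-\sum_{j=k-\tau}^{k-1}\eta_j(\bv_j-\bg_j)$ and~(\ref{eq:window}),
\begin{align}\label{eq:c}
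\|\bc_k\|\le\min\{\eta,2\eta_k\}LD_k,\qquad[D]\le\sqrt2\,\tau[\bd],\qquad[\bc]\le\sqrt2\,\theta[\bd].
\end{align}
By~(\ref{eq:read}) and~(\ref{eq:window}),
\[
[\bd]\le2\sqrt2\,\tau\eta V+[\bc]\le2\sqrt2\,\tau\eta G+3\sqrt2\,\theta[\bd].
\]
Hence $[\bd]\le3\tau\eta G$, $V\le1.03\,G$ and $L[\bd]^2\le36\theta^2HB$. This proves the first three claims.

The first two error terms in~(\ref{eq:tail}) are now at most $0.085B$ and $0.008B$. By~(\ref{eq:c}) and the Cauchy--Schwarz inequality, the third is at most
\[
8L[(\eta_k\bv_k)][D]\le8\sqrt2\,\theta V[\bd]\le35\,\theta\tau\eta G^2\le140\,\theta^2HB\le0.014B.
\]
Since $r_k\ge b>\tau$, the fourth is at most
\[
32\eta L^2[D]^2/b\le64\,\theta L[\bd]^2\le0.003B.
\]
The four bounds add up to $0.11B\le B/8$.
\end{proof}

This leads to our main convergence result. The proofs of all theorems are in the appendix.

\begin{theorem}\label{thm:adaptive}
Let Assumptions~\ref{as:smooth}--\ref{as:delay} hold. In setting (a), (b) or (c), suppose that
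\[
\eta\le\frac1{100\,L\max\{H,\ \tau\sqrt H\}}.
\]
Then, for every scheduler,
\begin{align}\label{eq:rate1}
\EB\Delta(\bw_{t+1})\le\Big(\frac12+\frac3{\mu R}\Big)\EB\Delta(\bw_t).
\end{align}
In settings (a) and (b), the convergence is linear for every epoch length:
\begin{align}\label{eq:rate2}
\EB\Delta(\bw_t)\le\Big(1+\frac3{\mu R}\Big)\Big(1-\frac{\mu R}{2\mu R+6}\Big)^t\Delta(\bw_0).
\end{align}
\end{theorem}

\subsection{Sample-Independent Reading}
We next show that the factor $\sqrt H$ on the delay is absent when the timing does not depend on the samples. Reads may still be inconsistent.

\begin{assumption}\label{as:oblivious}
The order of all operations in an epoch is fixed before the epoch starts, and the reads finish in the order of their numbers.
\end{assumption}

For a constant step size, the second requirement is only the labeling convention of~\cite{leblond}. Renumbering a fixed schedule in this way moves each number by at most $\tau$, so it increases the delay bound to at most $3\tau$.

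Under Assumption~\ref{as:oblivious},
\[
\hu_k=\bx_k+\eta\sum_{j=k-\tau}^{k-1}{\bf J}_{kj}\bv_j
\]
for deterministic diagonal matrices ${\bf J}_{kj}$ with entries in $\{0,1\}$. Thus $\bx_k$ and $\hu_k$ are functions of $i_0,\ldots,i_{k-1}$. We take $\by_k=\bx_k$, so that $\bc_k={\bf 0}$.

\begin{lemma}\label{lem:oblivious}
In setting (a), let Assumption~\ref{as:oblivious} hold and let $\eta\le1/(400\max\{LH,L_fb\})$. Then $A\le Q+B/8$, and $L_f\EB\|\bx_M-\bx_k\|^2\le B/16$ for all $k\ge k_*$.
\end{lemma}
\begin{proof}
Here $V=[\bv]$. Put
\[
\theta=\eta L_fb,\qquad\Gamma=[(\nabla f(\hu_k))],\qquad Y=\eta V^2,\qquad X=4L_f\eta^2(bV^2+b^2\Gamma^2).
\]
The vectors $\bm\nu_j=\bv_j-\nabla f(\hu_j)$ are martingale differences. Hence $\EB\|\sum_j{\bf J}_{kj}\bm\nu_j\|^2\le\sum_j\EB\|\bv_j\|^2$, with both sums over $k-\tau\le j<k$. Splitting $\bv_j=\bm\nu_j+\nabla f(\hu_j)$ and using $r_j\le 2r_k$ and~(\ref{eq:window}), we get
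\[
[\bd]^2\le4\eta^2(\tau V^2+\tau^2\Gamma^2).
\]
For $k\ge k_*$, the same splitting gives $\EB\|\bx_M-\bx_k\|^2\le2\eta^2(bV^2+b^2\Gamma^2)$. Therefore
\begin{align}\label{eq:X}
L_f[\bd]^2\le X,\qquad L_f\EB\|\bx_M-\bx_k\|^2\le X\quad(k\ge k_*).
\end{align}
By Lemma~\ref{lem:jz} and~(\ref{eq:move}), $\EB\|\bv_k\|^2\le4L(2a_k+L_f\EB\|\bd_k\|^2+\Delta(\bw))$. With Lemma~\ref{lem:tail}(i), this gives
\begin{align}\label{eq:Y}
Y\le8\eta LHB+4\eta LX\le B/50+X/100.
\end{align}

It remains to bound $\Gamma$ without losing a factor $H$. Let $a_M=\EB\Delta(\bx_M)$. Smoothness of $f$, together with
$2\nabla f(\bx_k)^T\nabla f(\hu_k)\ge\|\nabla f(\hu_k)\|^2-L_f^2\|\bd_k\|^2$, gives
\[
\eta\EB\|\nabla f(\hu_k)\|^2\le2(a_k-a_{k+1})+\eta L_f^2\EB\|\bd_k\|^2+\eta^2L_f\EB\|\bv_k\|^2.
\]
We have $1/r_k-1/r_{k-1}\le r_k^{-2}$ and $\sum_kr_k^{-2}\le2/b$. Summation by parts and Lemma~\ref{lem:tail}(i) then give
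\[
\sum_k\frac{a_k-a_{k+1}}{r_k}\le\frac{\Delta(\bw)}{b}+\sum_k\frac{a_k}{r_k^2}\le\frac{2B}b.
\]
Thus $\eta\Gamma^2\le4B/b+\eta L_f(X+Y)$, and
\[
X=4\theta Y+4\theta b\,\eta\Gamma^2\le4\theta Y+16\theta B+4\theta^2(X+Y).
\]
Add~(\ref{eq:Y}) and use $\theta\le1/400$. We obtain $X+Y\le0.06B+0.011(X+Y)$, so $X+Y\le B/16$. The claims follow from~(\ref{eq:X}) and Lemma~\ref{lem:tail}(ii) with $L_f$.
\end{proof}

\begin{theorem}\label{thm:oblivious}
Let Assumptions~\ref{as:smooth}--\ref{as:oblivious} hold. In setting (a), the bounds~(\ref{eq:rate1}) and~(\ref{eq:rate2}) hold whenever
\[
\eta\le\frac1{400\max\{LH,\ L_f(\tau+1)\}}.
\]
\end{theorem}

\subsection{Divergence under Consistent Reading}\label{sec:lower}
We now show that the term $\tau\sqrt H$ in Theorem~\ref{thm:adaptive} is necessary. Our example has $K$ coordinates whose relaxation times grow geometrically. The scheduler biases them one at a time, starting with the slowest. Each coordinate keeps its bias until the epoch ends, so the $K$ errors add up.

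Let $K$ be odd, $n\ge8^K$ and $\lambda>0$. Index the coordinates of $\RB^{K+1}$ by $0,\ldots,K$, with unit vectors $\be_0,\ldots,\be_K$. For $s\in\{-1,1\}^K$, put
\[
\bm\xi_s=(1,\,2^{-1}s_1,\,\ldots,\,2^{-K}s_K)^T .
\]
All losses have the form $f_i(\bx)=\frac12\bx^T\bS_i\bx$. For each $s$, exactly $\lfloor n/2^K\rfloor$ instances have the ridge regression matrix $\bS_i=\lambda\bm\xi_s\bm\xi_s^T+\mu\bI$. The average of these matrices is
\[
\bS={\rm diag}(\lambda_0,\ldots,\lambda_K),\qquad\lambda_j=\lambda4^{-j}+\mu.
\]
Any remaining instances have $\bS_i=\bS$. Thus $f(\bx)=\frac12\bx^T\bS\bx$.

A \emph{round at level} $\ell\in\{1,\ldots,K\}$ consists of $2m$ consecutive iterations, which all draw their instances at its start. Call the first $m$ of them early and the others late. An early iteration of type $s$ gets the label $\phi={\rm sign}(s_1+\cdots+s_K)$. A late iteration of type $s$ gets the label $\psi=s_\ell$. An iteration with one of the remaining instances gets an independent fair sign as its label. The scheduler draws one more fair sign $\sigma$ and executes these steps:
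\begin{enumerate}
\item All early iterations read, and so do the late iterations with $\psi\ne\sigma$.
\item The early iterations with $\phi=\sigma$ update.
\item The late iterations with $\psi=\sigma$ read.
\item All outstanding updates are applied.
\end{enumerate}
No read or update is interrupted. Hence, this schedule is possible under the consistent reading scheme of~\cite{zl15}.

\begin{lemma}\label{lem:round}
Let $\bx$ and $\bx'$ be the shared vector before and after a round at level $\ell$. Then $\EB(\bx'|\bx,\bw)$ is linear in $(\bx,\bw)$. If $\be_0^T\bx=\be_0^T\bw=0$, it equals
\[
\Big(\bI-2\eta m\bS+\tfrac14(\eta m\bS)^2\Big)\bx+\beta\,2^{-\ell}\,\bq^T(\bx-\bw)\,\be_\ell ,
\]
where $\bq=(0,2^{-1},\ldots,2^{-K})^T$ and $\beta\ge(\eta m\lambda)^2/(16\sqrt K)$ does not depend on $\ell$.
\end{lemma}
\begin{proof}
We have $\bv_k=\bS_{i_k}(\hu_k-\bw)+\bS\bw$, and the order of operations depends only on the fresh samples and signs. This gives linearity.

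Let $\pi=2^K\lfloor n/2^K\rfloor/n\ge3/4$. For uniform $s$, let $Z=s_1+\cdots+s_K$ and $\alpha=\EB|Z|/K$. Since $\EB Z^2=K$ and $\EB Z^4\le3K^2$, H\"older's inequality gives $\alpha\ge1/\sqrt{3K}$. The function ${\rm sign}(Z)$ is odd in $s$, and $\EB({\rm sign}(Z)s_j)=\alpha$ for every $j$. Therefore
\[
\EB\phi=\EB\psi=0,\quad
\EB(\phi\bS_i)=\pi\lambda\alpha(\be_0\bq^T+\bq\be_0^T),\quad
\EB(\psi\bS_i)\be_0=\pi\lambda2^{-\ell}\be_\ell .
\]
For an early iteration $j$, it follows that
\[
\EB\bv_j=\bS\bx,\qquad\EB(\phi_j\bv_j)=\pi\lambda\alpha\,\bq^T(\bx-\bw)\be_0.
\]
The indicator that a late iteration $k$ sees update $j$ is $(1+\sigma\phi_j)(1+\sigma\psi_k)/4$. Its average over $\sigma$ is $(1+\phi_j\psi_k)/4$. Hence
\begin{align*}
\EB(\hu_k|i_k,\psi_k)&=\bx-\frac{\eta m}4\bS\bx-\frac{\eta m}4\psi_k\,\pi\lambda\alpha\,\bq^T(\bx-\bw)\be_0,\\
\EB\bv_k&=\bS\bx-\frac{\eta m}4\bS^2\bx-\frac{\eta m}4\pi^2\lambda^2\alpha\,2^{-\ell}\bq^T(\bx-\bw)\be_\ell .
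\end{align*}
Subtracting the $m$ early and $m$ late updates from $\bx$ gives the formula with $\beta=(\eta m\lambda)^2\pi^2\alpha/4$. Finally, $\pi^2\alpha\ge1/(4\sqrt K)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le\tau<M$, $0<\mu\le L$ and $N=\min\{\frac M{\tau+1},\kappa,n\}$. Consider Option~1 with a constant step size
\[
\eta\ge\min\Big\{\frac6{L(\tau+1)},\ \frac{10^6}{L\tau\sqrt{1+\ln N}}\Big\}.
\]
There are $n$ quadratic losses in dimension $O(1+\ln N)$, a point $\bw_0\neq\bw_*$, and a scheduler with at most $\tau+1$ threads and locked reads and updates, such that Assumptions~\ref{as:smooth}--\ref{as:delay} hold and
\[
\EB\Delta(\bw_t)\ge4^t\Delta(\bw_0)\qquad\text{for all }t.
\]
\end{theorem}

\textbf{Remark}: If $\kappa,n\ge M/(\tau+1)$, then $1+\ln N$ is the constant $H$ of setting (a). For $\tau\ge\sqrt H$, Theorems~\ref{thm:adaptive} and~\ref{thm:lower} then show that the stability threshold is $\Theta(1/(L\tau\sqrt H))$. This holds for consistent reading, inconsistent reading and lock-free execution alike. For $1\le\tau<\sqrt H$, a gap of order $\sqrt H/\tau$ remains. It comes from the delay-free term $H$ of the standard tail-average argument, for which we claim neither novelty nor optimality. The numerical constants are not optimized, and the lower bound should be read as a statement about orders of growth.

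\section{Computation Cost}
An epoch uses $n+2M$ gradient evaluations. By the \emph{cost} we mean the number of evaluations needed to reach $\EB\Delta(\bw_t)\le\epsilon\Delta(\bw_0)$, for all sufficiently small $\epsilon$.

\begin{corollary}\label{cor}
Let $1\le\tau<n$, $\kappa\ge6$ and $\Lambda=1+\ln\min\{\frac n{\tau+1},\kappa\}$. With Option~1, $M=2n$ and the largest step sizes allowed by Theorems~\ref{thm:adaptive} and~\ref{thm:oblivious}, the costs are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
scheduler & step size & cost\\ \hline
adaptive & constant & $O((n+\kappa\Lambda+\tau\kappa\sqrt\Lambda)\ln\frac1\epsilon)$\\ \hline
adaptive & tapered & $O((n+\tau\kappa)\ln\frac1\epsilon)$\\ \hline
Assumption~\ref{as:oblivious} & constant & $O((n+\kappa\Lambda+\tau L_f/\mu)\ln\frac1\epsilon)$\\ \hline
\end{tabular}
\end{center}
Conversely, for every constant step size and every epoch length, there are a problem and a scheduler for which Option~1 has cost $\Omega(\tau\kappa\sqrt\Lambda\ln\frac1\epsilon)$.
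\end{corollary}

Suppose that $\tau\ge\sqrt\Lambda$ and $\tau\kappa\ge n$. Then the best worst-case cost with a constant step size is $\Theta(\tau\kappa\sqrt\Lambda\ln\frac1\epsilon)$, and tapering improves on it by a factor of order $\sqrt\Lambda$. The choice $M=2n$ is the one used in the experiments of~\cite{zl15}, and none of the step sizes requires knowledge of $\mu$.

These bounds concern AsySVRG itself. We prove no additional gain from sparsity under adaptive scheduling. The accelerated method of~\cite{zhou} has a better dependence on $\kappa$, but it is a different algorithm, and its analysis uses both idealizations.

\section{Conclusion}
We have proved linear convergence of AsySVRG without locks, averaging, long epochs, or independence between reads and samples. When the last iterate is used under sample-dependent delays, a constant step size must shrink by the square root of a logarithm, and locks do not prevent this. A tapered step size removes the loss. The exact threshold for $1\le\tau<\sqrt H$ is not determined here.

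\newpage
\appendix
\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We first show that, in every epoch,
\begin{align}\label{eq:two}
A\le Q+B/8,\qquad\EB\Delta(\bw_{t+1})\le2A+B/8.
\end{align}
The first inequality is part of Lemma~\ref{lem:proxy}.

In settings (a) and (b), $\bw_{t+1}=\bx_M$. For $k\ge k_*$,
\[
\EB\|\bx_M-\bx_k\|^2\le b\sum_{j\ge k_*}\eta_j^2\EB\|\bv_j\|^2\le b^2\eta^2V^2.
\]
Apply~(\ref{eq:move}) to $\bx_M$ and $\by_k$, and average over the $b$ indices $k\ge k_*$. These indices have equal step sizes and $r_k=b$. With Lemma~\ref{lem:proxy}, we get
\[
\EB\Delta(\bx_M)\le2A_{k_*}+2Lb^2\eta^2V^2+2L[\bc]^2\le2A+8.5(\eta Lb)^2HB+0.001B.
\]
Since $\eta Lb\sqrt H\le\eta L\tau\sqrt H+\eta LH\le1/50$, this proves~(\ref{eq:two}).

In setting (c), $r_k=M$ and $A=A_0$. Convexity and~(\ref{eq:move}) give
\[
\EB\Delta(\bw_{t+1})\le\frac1M\sum_k\EB\Delta(\hu_k)\le2A+L[\bd]^2,
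\]
and Lemma~\ref{lem:proxy} again gives~(\ref{eq:two}).

From~(\ref{eq:two}), $B=A+\Delta(\bw)$ and $A\ge0$, we obtain
\begin{align}\label{eq:key}
\EB\Delta(\bw_{t+1})\le3(Q+B/8)-A+B/8\le3Q+\tfrac12\Delta(\bw).
\end{align}
Strong convexity gives $Q\le\Delta(\bw)/(\mu R)$. Taking the expectation over earlier epochs proves~(\ref{eq:rate1}).

For Option~1, let $\Phi(\bx)=\Delta(\bx)+\frac3{2R}\|\bx-\bw_*\|^2$. Then $\Delta\le\Phi\le(1+\frac3{\mu R})\Delta$. By the definition of $Q$, inequality~(\ref{eq:key}) gives
\[
\EB\Phi(\bw_{t+1})\le\Phi(\bw)-\tfrac12\Delta(\bw)\le\Big(1-\frac{\mu R}{2\mu R+6}\Big)\Phi(\bw).
\]
Iterating over the epochs proves~(\ref{eq:rate2}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Apply~(\ref{eq:move}) to $\bx_M$ and $\bx_k$, and average over $k\ge k_*$. Lemma~\ref{lem:oblivious} gives $\EB\Delta(\bx_M)\le2A+B/16$ and $A\le Q+B/8$. Hence~(\ref{eq:two}) holds, and the last part of the previous proof applies.
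\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=\tau+1$.

\emph{Large step sizes.} Suppose that $\eta\ge6/(Lb)$. Take $f_i(x)=Lx^2/2$ on $\RB$ for all $i$. Split the epoch into $\lceil M/b\rceil$ blocks whose sizes differ by at most one. Since $M\ge b$, every size lies in $[b/2,b]$. Within a block, let all iterations read before any of them updates. A block of size $j$ multiplies the shared value by $1-j\eta L\le-2$, which proves the claim. From now on, assume that $\eta<6/(Lb)$.

\emph{Parameters.} The hypothesis now gives $\eta\ge10^6/(L\tau\sqrt{1+\ln N})$, and hence $1+\ln N>10^{12}/36$. Let $K$ be the largest odd integer with $8^K\le N$. Then $1+\ln N\le1+(K+2)\ln8\le8K$. It follows that
\[
\sqrt K\ge30000,\qquad\eta\ge\frac{20000}{L\tau\sqrt K}.
\]
Use the losses of Section~\ref{sec:lower} with
\[
m=\lfloor b/2\rfloor,\qquad T=\Big\lfloor\frac{\sqrt K}{30000}\Big\rfloor,\qquad\theta=\frac1{12T},\qquad\lambda=\frac{\theta}{\eta m}.
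\]
Since $m\ge\tau/2$ and $T\ge\sqrt K/60000$, we have $\lambda\le L/2$. Since $\eta<6/(Lb)$ and $b\ge2m$, we have $\lambda\ge L/(36T)$. Also $\kappa\ge8^K\ge36T4^K$, so
\begin{align}\label{eq:mu}
\mu\le\lambda4^{-K}.
\end{align}
As $\|\bm\xi_s\|^2\le4/3$, all matrices satisfy $\mu\bI\preceq\bS_i\preceq2\lambda\bI\preceq L\bI$. Hence Assumptions~\ref{as:smooth} and~\ref{as:strong} hold, and $\bw_*={\bf 0}$.

\emph{Schedule.} Every epoch ends with phases $\ell=K,K-1,\ldots,1$, in this order. Phase $\ell$ consists of $4^\ell T$ rounds at level $\ell$. The phases use at most $3mT4^K$ iterations. All iterations before them run one at a time. Since $M\ge2m8^K\ge15mT4^K$, the number of these serial iterations is at least
\[
12mT4^K=\frac{4^K}{\eta\lambda}.
\]
Assumption~\ref{as:delay} holds because $2m\le\tau+1$.

\emph{Mean dynamics.} A serial iteration multiplies the mean of the shared vector by $\bI-\eta\bS$. By linearity, Lemma~\ref{lem:round} describes the action of a round on the means. In particular, if $\be_0^T\bw_0=0$, then the mean of coordinate $0$ is zero after every serial iteration and every round.

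For the snapshot $\bw$, the current shared vector $\bx$ and $1\le j\le K$, put
\[
\omega_j=2^{-j}\be_j^T\EB\bw,\qquad\zeta_j=2^{-j}\be_j^T\EB(\bw-\bx).
\]
An epoch starts with $\bm\zeta={\bf 0}$. A serial iteration acts by
\[
\zeta_j\leftarrow(1-\eta\lambda_j)\zeta_j+\eta\lambda_j\omega_j.
\]
A round at level $\ell$ acts by
\begin{align}\label{eq:zeta}
\zeta_j\leftarrow\rho_j\zeta_j+(1-\rho_j)\omega_j+1_{\{j=\ell\}}\,\beta4^{-\ell}\sum_{l=1}^K\zeta_l,
\end{align}
where $\rho_j=1-2\eta m\lambda_j+(\eta m\lambda_j)^2/4$. By~(\ref{eq:mu}), $\eta m\lambda_j\le2\theta4^{-j}\le1/24$. Hence
\[
0\le1-4\theta4^{-j}\le\rho_j\le1 ,
\]
and all coefficients in both recursions are nonnegative. At the end of the epoch, we therefore have $\bm\zeta={\bf W}\bm\omega$ for a fixed matrix ${\bf W}$ with nonnegative entries. The next epoch has $(\bI-{\bf W})\bm\omega$ in place of $\bm\omega$.

\emph{The row sums of ${\bf W}$.} Let $\bm\omega$ be the all-ones vector. Since $\eta\lambda_j\ge\eta\lambda4^{-K}$, the serial iterations bring every $\zeta_j$ to at least $1-e^{-1}\ge1/2$. Recursion~(\ref{eq:zeta}) preserves the bound $\zeta_j\ge1/2$. Hence, in each round of phase $\ell$, its last term adds at least $\beta4^{-\ell}K/2$ to $\zeta_\ell$.

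At most $\frac434^\ell T$ rounds follow the start of phase $\ell$. By Bernoulli's inequality, each addition is multiplied, up to the end of the epoch, by at least
\[
1-4\theta4^{-\ell}\cdot\tfrac43\,4^\ell T=\tfrac59>\tfrac12.
\]
All other contributions are nonnegative. The final value of $\zeta_\ell$ is therefore at least
\[
\frac12\cdot4^\ell T\cdot\frac{\beta4^{-\ell}K}2\ge\frac{T\theta^2\sqrt K}{64}=\frac{\sqrt K}{9216\,T}\ge3.
\]

\emph{Divergence.} Every row sum of ${\bf W}$ is at least $3$, so its spectral radius $\varrho$ is at least $3$. By the Perron--Frobenius theorem, the spectral radius of a nonnegative matrix is an eigenvalue with a nonzero nonnegative eigenvector. Let $\bm\omega$ be such a vector, and take $\bw_0=\sum_{j=1}^K2^j\omega_j\be_j$. Then $\EB\bw_t=(1-\varrho)^t\bw_0$. Jensen's inequality gives
\[
\EB\Delta(\bw_t)\ge\Delta(\EB\bw_t)=(\varrho-1)^{2t}\Delta(\bw_0)\ge4^t\Delta(\bw_0).\qedhere
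\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $b=\tau+1$. For $M=2n$ and $\epsilon\le\min\{\frac12,(1+\frac3{\mu R})^{-1}\}$, inequality~(\ref{eq:rate2}) bounds the cost by $O((n+\frac1{\eta\mu})\ln\frac1\epsilon)$. This gives the table with $H=1+\ln(2n/b)$ in place of $\Lambda$. If $\kappa^2\ge n/b$, then $H\le2\Lambda$. Otherwise, every term containing $H$ is at most $b\kappa H\le b\sqrt{n/b}\,H=O(n)$. This proves the upper bounds.

For the lower bound, consider the losses $f_i(x)=\mu x^2/2$, run serially. If $\eta\mu\le1/2$, each iteration multiplies the gap by $(1-\eta\mu)^2\ge e^{-4\eta\mu}$. The cost on this problem is then at least
\begin{align}\label{eq:slow}
\Big(1+\frac nM\Big)\frac{\ln(1/\epsilon)}{4\eta\mu}.
\end{align}

Suppose that $M\ge b$. If Theorem~\ref{thm:lower} applies, the worst-case cost is infinite. Otherwise, $\eta\mu<3/\kappa\le1/2$ and $1/(\eta\mu)\ge10^{-6}\tau\kappa\sqrt{1+\ln N}$. Since $\min\{n/b,\kappa\}\le(1+n/M)N$, we have $\Lambda\le(1+n/M)(1+\ln N)$. Hence~(\ref{eq:slow}) is $\Omega(\tau\kappa\sqrt\Lambda\ln\frac1\epsilon)$.

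If $M\le\tau$, the delay bound allows all iterations of an epoch to read the same point. The losses $Lx^2/2$ then cause divergence unless $\eta<3/(LM)$. In that case $\eta\mu\le1/2$, and~(\ref{eq:slow}) is at least $\frac1{12}n\kappa\ln\frac1\epsilon$. The claim follows from $n\ge b\Lambda\ge\tau\sqrt\Lambda$.
\end{proof}

\end{document}
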